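\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Br}{B_{\mathrm r}}
\newcommand{\Bs}{B_{\mathrm s}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Single scattering in oscillatory media: \\ a justification of the Born approximation \\ and of the wave-equation Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
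\maketitle

\begin{abstract}
This paper studies when seismic data depend almost linearly on a rough perturbation $q$ of a smooth medium, in two and three dimensions. At frequency $\Omega$ the classical condition is $\Omega\|q\|_{L^\infty}\ll 1$, which takes no account of oscillation. We show that the linearization is controlled by $\sigma=\Omega\|q\|_{H^{-1/2}}$. For every smooth background, caustics allowed, and every $q$ of contrast at most one half, the error of the Born approximation is $O(\sigma^2\log^2\Omega)$ in the frequency-averaged trace norm. No randomness is assumed, and the Born series need not converge. For heterogeneities at the scale of the wavelength this raises the tolerated amplitude from $\Omega^{-1}$ to $\Omega^{-1/2}$, up to logarithms. A dual estimate bounds the term that the Gauss--Newton method drops from the Hessian in terms of the largest singular value of the residual. Least-squares error bounds follow for weakly reflecting media and for random media. Examples show that the exponents are sharp, and that oscillation alone does not give accuracy in the least-squares norm.
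\end{abstract}

\section{Introduction}

\subsection{Problem setup: the discarded terms}

Reflection seismology seeks the squared slowness $m(x)$ in the wave equation
\[
m(x)\,u_{tt}-\Delta u=f
\]
from waves that are generated and recorded at the surface. Let $\cF[m]$ be the data predicted by a model $m$, let $d$ be the observed data, and let $J[m]=\frac12\|d-\cF[m]\|^2$. Most imaging methods split $m=m_0+q$ into a smooth background and a rough perturbation, and work with the derivative $F=\cF'[m_0]$. Two approximations are then made. The \emph{Born approximation} is
\[
\cF[m_0+q]-\cF[m_0]\approx Fq .
\]
The \emph{Gauss--Newton approximation} keeps only the first term of
\begin{equation}\label{eq:hess}
J''[m_0](a,a)=\|Fa\|^2-\big\la \cF''[m_0](a,a),\ d-\cF[m_0]\big\ra ,
\end{equation}
so that the Hessian is replaced by the normal operator $H=F^*F$.

\bigskip

Both rest on one rule of thumb: linearization is accurate when $m_0$ is smooth and $q$ is oscillatory. The rule is discussed in Symes's survey \cite{Symes}. Demanet, L\'etourneau, Boumal, Calandra, Chiu and Snelson \cite{Probing} invoke it to pass from (\ref{eq:hess}) to $H$, the operator that they go on to precondition, and they point out that it has no rigorous justification.

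\bigskip

The difficulty is a loss of one power of the frequency. At frequency $\Omega$, energy estimates charge a factor $\Omega\|q\|_{L^\infty}$ for each scattering event. For smooth $q$ this loss is real, since $q$ changes travel times and hence shifts phases. To justify the rule one needs an estimate of the fully nonlinear map $\cF$ by a norm in which oscillatory functions are small. This paper proves such an estimate, derives the corresponding statement for the Hessian, and shows where the rule stops being true.

\subsection{Data as operators}\label{sec:data}

We work in $\R^n$, $n=2$ or $3$, and write $x=(x',z)$ with $z$ the depth. Fix $z_0>0$. The background $m_0$ is any positive $C^\infty$ function equal to $1$ outside a compact subset of $\{z>z_0\}$. Nothing is assumed about its rays. Fix a compact set $D\subset\{z>z_0\}$ with nonempty interior. A \emph{perturbation} is a real, bounded, measurable function $q$ supported in $D$. It is \emph{admissible} if $|q|\le m_0/2$. Sources and receivers fill arbitrary measurable subsets $\Sigma_{\mathrm s}$ and $\Sigma_{\mathrm r}$ of the surface $z=0$.

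\bigskip

The finite length of the records is modeled by damping them with $e^{-t}$. Any other fixed rate reduces to this one by a change of units. We keep the frequencies $\Omega\le\omega\le2\Omega$. In the frequency domain the damped Green's function is the kernel of
\[
R_m=(-\Delta-\zeta^2m)^{-1},\qquad \zeta=\omega+i .
\]
We define $\cF[m](\omega)$ as the operator from $L^2(\Sigma_{\mathrm s})$ to $L^2(\Sigma_{\mathrm r})$ with kernel
\[
\Omega\,(R_m-R_{m_0})\big((r,0),(s,0)\big).
\]
This is the frequency slice of the scattered data, with all orders of multiple scattering included. The response of the background has been subtracted, so $\cF[m_0]=0$. The factor $\Omega$ makes the singular values comparable to reflection coefficients.

\bigskip

Let $\|\cdot\|$ be the operator norm and $\|\cdot\|_{S_p}$ the $\ell^p$ norm of the singular values. For any family of operators $d=d(\omega)$ put
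\[
\|d\|_{(p)}=\Big(\Omega^{-n}\int_\Omega^{2\Omega}\|d(\omega)\|_{S_p}^p\,d\omega\Big)^{1/p},
\qquad
\|d\|_{(\infty)}=\sup_{\Omega\le\omega\le2\Omega}\|d(\omega)\| .
\]
A bounded aperture carries about $\Omega^{n-1}$ propagating modes at each frequency, so these norms are averages over modes and frequencies. Up to normalization, $\|\cdot\|_{(2)}$ is the usual least-squares norm over sources, receivers and time. It is the norm used in $J$, and $\la\cdot,\cdot\ra$ denotes its real inner product. We call $\|\cdot\|_{(1)}$ the trace norm. H\"older's inequality reads $|\la d,d'\ra|\le\|d\|_{(1)}\|d'\|_{(\infty)}$.

\bigskip

Throughout, $c$ and $C$ are positive constants that depend only on $m_0$, $D$ and $z_0$, and $\Omega$ is larger than such a constant. We write $A\asymp B$ for $cB\le A\le CB$, $\la t\ra=(1+|t|^2)^{1/2}$, and
\[
\ell=\log\Omega .
\]

\subsection{Oscillation and illumination}

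The size of a perturbation will be measured by
\[
\sigma(q)=\Omega\,\|q\|_{H^{-1/2}(\R^n)} .
\]
Suppose that $q$ has amplitude $\eps$ and oscillates at wavenumber $k$, in the sense that $|q|\le\eps$ and $q=\operatorname{div}Q$ with $\|Q\|_{L^2}\le\eps/k$. Since $\|q\|_{H^{-1/2}}^2\le\|q\|_{L^2}\|q\|_{H^{-1}}$,
\[
\sigma(q)\le C\,\eps\,\Omega/\sqrt{k}.
\]
For $k\asymp1$ this is the classical parameter $\eps\Omega$. For the wavenumbers $k\asymp\Omega$ that generate reflections it is $\eps\sqrt\Omega$.

\bigskip

Statements about relative errors also need a lower bound on $F$. We call a finite-dimensional space $X$ of perturbations \emph{$\gamma$-illuminated} if
\[
\|Fa\|_{(2)}\ge\gamma\,\sigma(a)\qquad\text{for all }a\in X .
\]
In any discretization of model space, the eigenvectors of $H$ relative to the quadratic form $\sigma^2$, with eigenvalues at least $\gamma^2$, span such a space. It plays the role of the numerical range space of \cite{Probing}, and it is a property of the linearized problem alone. Illumination is a hypothesis of the two corollaries below, but not of Theorems \ref{thm:main}--\ref{thm:random}. For a uniform background we construct an illuminated space with $\gamma\asymp1$ and dimension $\asymp\Omega^n$.

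\subsection{The interaction operator}\label{sec:K}

Let $P$ be the nonnegative square root of $m_0^{-1/2}(-\Delta)\,m_0^{-1/2}$ on $L^2(\R^n)$. Define
\[
W=w_\omega(P),\quad w_\omega(\lambda)=\frac{|\zeta|^2}{|\lambda^2-\zeta^2|},
\qquad
K_q(\omega)=W^{1/2}\,\frac{q}{m_0}\,W^{1/2},
\qquad
N(q)=\|K_q\|_{(\infty)} .
\]
The self-adjoint operator $K_q$ describes one scattering event. It is obtained by taking the modulus of the resolvent rather than that of $q$, so it retains the cancellations due to oscillation. The Born series converges if $N(q)<1$, and the classical theory amounts to the bound $N(q)\le C\Omega\|q\|_{L^\infty}$.

\bigskip

Oscillation does not make $N(q)$ small, because periodic layering reflects certain waves strongly (Bragg resonance). Our argument is that such waves are always few. Averaged over frequency, $\|K_q\|_{S_2}^2$ is a quadratic form in $q$ with the mapping properties of a pseudodifferential operator of order $-1$. Hence the average number of singular values of $K_q$ above $1/2$ is at most $C\ell^2\sigma(q)^2$ times the number of propagating modes. The Born series converges once these are removed. Restoring them changes the data by an operator of small rank, whose norm is bounded by conservation of energy.

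\subsection{Previous work}

The dependence of seismic data on smooth and rough components of the velocity was analyzed in one dimension by Lewis and Symes in 1991 \cite{LewisSymes}. A recent one-dimensional study, which also observes the growth of the remainder near the Bragg frequency, is \cite{OneD}. In several dimensions, Natterer \cite{Natterer} bounded the Born error in 2004 under the classical smallness condition. Differentiability of $\cF$ in $L^\infty$ is proved in \cite{BSS,KirschRieder}, and a local tangential cone condition in \cite{EllerRieder}. These multidimensional estimates do not improve when $q$ oscillates. The microlocal theory of $H$, developed by Beylkin \cite{Beylkin}, ten Kroode, Smit and Verdel \cite{tenKroode} and Stolk \cite{Stolk} among others, identifies the illuminated part of phase space but takes the linearization as given.

\bigskip

In quantum scattering, Schatten norms of the scattering matrix are estimated by Bulger and Pushnitski \cite{BP} and by Frank and Sabin \cite{FrankSabin}, under assumptions on the modulus of the potential. Oscillation much faster than the wavelength is treated in \cite{DVW,Drouot}. For random media, $\eps\sqrt\Omega\asymp1$ is the scaling of radiative transport, at which the mean free path equals the propagation distance \cite{RPK}. Operator norm bounds up to this scale, for the Anderson model, follow from work of Schlag, Shubin and Wolff \cite{SSW}, Bourgain \cite{Bourgain}, and Black, Drogin and Hern\'andez; see \cite[(1.15)]{BDH} and the references there. Theorem \ref{thm:random} is an analogue of those bounds, and we take from the last three authors the idea of using the noncommutative Khintchine inequality. We know of no earlier bound on the Born error in several dimensions that reaches this scale for every deterministic perturbation.

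\bigskip

Several other ingredients have precedents. A Hilbert--Schmidt perturbation leaves a trace-class second-order remainder in the work of Koplienko \cite{Koplienko}. Killip, Vi\c{s}an and Zhang \cite{KVZ} express negative Sobolev norms as Hilbert--Schmidt norms of a potential placed between square roots of resolvents, away from the spectrum. The half derivative that we gain near the spectrum is a wave analogue of velocity averaging \cite{GLPS}; for the free Schr\"odinger flow such a gain is due to Chen, Hong and Pavlovi\'c \cite{CHP}. Unitarity has long been used to limit the effect of strong scattering in bounds on cross sections \cite{SY}.

\section{Results}

\subsection{Basic result}

\begin{theorem}\label{thm:main}
For every admissible $q$ we have $\|Fq\|_{(2)}\le C\sigma(q)$ and
\begin{equation}\label{eq:main}
\big\|\cF[m_0+q]-Fq\big\|_{(1)}\le C\,\ell^2\,\sigma(q)^2 .
\end{equation}
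More generally, $\|\cF[m_0+q]-Fq\|_{(p)}\le C\,(\ell\,\sigma(q))^{2/p}$ for $1\le p\le2$.
\end{theorem}

The theorems are proved in Section \ref{sec:theory}. We first show how (\ref{eq:main}) controls relative errors, both in the data and in the image. Let $\clip_\tau$ be the operation that replaces each singular value $s$ of each frequency slice by $\min(s,\tau)$ and keeps the singular vectors.

\begin{corollary}\label{cor:ls}
Let $q$ be admissible, $d=\cF[m_0+q]$, and $\tau>0$. Then
\begin{equation}\label{eq:clip}
\|\clip_\tau d-\clip_\tau Fq\|_{(2)}\le C\sqrt\tau\,\ell\,\sigma(q).
\end{equation}
Suppose also that $q$ lies in a $\gamma$-illuminated space $X$ and that $\|Fq\|_{(\infty)}\le\tau$. Let $q_{\mathrm{lin}}$ minimize $\|\clip_\tau d-Fa\|_{(2)}$ over $a\in X$. Then
\begin{equation}\label{eq:rel}
\|d-Fq\|_{(1)}\le C\gamma^{-2}\ell^2\tau\,\|Fq\|_{(1)},
\qquad
\sigma(q_{\mathrm{lin}}-q)\le C\gamma^{-1}\ell\sqrt\tau\;\sigma(q).
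\end{equation}
\end{corollary}

Thus, for illuminated perturbations, \emph{the Born approximation is accurate as soon as the largest reflection coefficient that it predicts is small compared with $\gamma^2/\log^2\Omega$}. Under the same condition, one linearized inversion of the clipped nonlinear data recovers $q$ with small relative error. If the measured data also obey $\|d\|_{(\infty)}\le\tau$, clipping does nothing and (\ref{eq:clip}) is a plain least-squares bound.

\begin{proof}
Let $A$ be a Hilbert--Schmidt operator with singular values $s_j$, and let $\|Z\|\le\tau$. Then
\[
\re\tr\big((A-\clip_\tau A)^*Z\big)\le\tau\sum_j(s_j-\tau)_+=\tr\big((A-\clip_\tau A)^*\clip_\tau A\big).
\]
Use this with $(A,Z)=(d,\clip_\tau Fq)$ and with $(A,Z)=(Fq,\clip_\tau d)$, add, and integrate in $\omega$. For $h=\clip_\tau d-\clip_\tau Fq$ the result is
\[
\|h\|_{(2)}^2\le\la d-Fq,h\ra\le2\tau\|d-Fq\|_{(1)},
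\]
and (\ref{eq:clip}) follows from (\ref{eq:main}). The first bound in (\ref{eq:rel}) follows from (\ref{eq:main}) and
$\gamma^2\sigma(q)^2\le\|Fq\|_{(2)}^2\le\tau\|Fq\|_{(1)}$.
For the second, $Fq_{\mathrm{lin}}$ is the orthogonal projection of $\clip_\tau d$ onto $FX$, a space which contains $Fq=\clip_\tau Fq$. Hence $\gamma\,\sigma(q_{\mathrm{lin}}-q)\le\|F(q_{\mathrm{lin}}-q)\|_{(2)}\le\|h\|_{(2)}$.
\end{proof}

\subsection{The Hessian}

In the next result $d$ is any data set with $\|d\|_{(2)}<\infty$. It need not come from a model.

\begin{theorem}\label{thm:hess}
There is a constant $C_0$ such that, for every admissible $q$ with $N(q)\le1/2$ and every perturbation $a$,
\[
\Big|\,J''[m_0+q](a,a)-\|Fa\|_{(2)}^2\,\Big|\le C_0\,\ell^2\,\big(N(q)+\|d\|_{(\infty)}\big)\,\sigma(a)^2 .
\]
For such $q$ we also have
\begin{equation}\label{eq:smallN}
\|\cF[m_0+q]\|_{(\infty)}\le CN(q),\qquad \|\cF[m_0+q]-Fq\|_{(2)}\le C\,\ell\,N(q)\,\sigma(q).
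\end{equation}
\end{theorem}

The case $q=0$ justifies the step left open in \cite{Probing}. As quadratic forms on a $\gamma$-illuminated space,
\[
(1-\delta)H\le J''[m_0]\le(1+\delta)H,\qquad \delta=C_0\gamma^{-2}\ell^2\,\|d-\cF[m_0]\|_{(\infty)} .
\]
No power of the frequency is lost, and the data enter only through the largest singular value of the residual. Since the theorem holds on a convex set of models, the single operator $H$ can also be used throughout a nonlinear inversion.

\begin{corollary}\label{cor:gn}
Let $X$ be $\gamma$-illuminated, let $0<\eta\le1/2$, and let $\cC$ be the set of admissible $q\in X$ with $N(q)\le\eta$. Suppose that $\delta=C_0\gamma^{-2}\ell^2(\eta+\|d\|_{(\infty)})<1$. Then $J[m_0+\cdot\,]$ is strongly convex on $\cC$. From any $q_0\in\cC$ the iteration
\[
q_{j+1}=\operatorname*{argmin}_{q\in\cC}\Big\{J'[m_0+q_j](q-q_j)+\tfrac12\|F(q-q_j)\|_{(2)}^2\Big\}
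\]
converges to the minimizer $q_*$ on $\cC$, with $\|F(q_j-q_*)\|_{(2)}\le\delta^j\|F(q_0-q_*)\|_{(2)}$. If $d=\cF[m_0+q]$ for some $q\in\cC$, then $\delta\le C\gamma^{-2}\ell^2\eta$ and $q_*=q$.
\end{corollary}

\begin{proof}
Since $N$ is a seminorm, $\cC$ is convex, and it is compact. Give $X$ the inner product $\la Fa,Fb\ra$. In this inner product the Hessian of $J$ on $\cC$ has spectrum in $[1-\delta,1+\delta]$, so $q\mapsto q-\nabla J[m_0+q]$ is $\delta$-Lipschitz on $\cC$. The iteration is this map followed by the projection onto $\cC$, which is $1$-Lipschitz, and it fixes $q_*$. The last sentence follows from (\ref{eq:smallN}) and $J[m_0+q]=0$.
\end{proof}

\subsection{Random media}

The condition that $N(q)$ be small holds for typical wavelength-scale perturbations of amplitude up to about $\Omega^{-1/2}$.

\begin{theorem}\label{thm:random}
Let $\phi_j$ be finitely many $C^1$ perturbations such that, for all $f\in L^2$ and all $x$,
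\begin{equation}\label{eq:frame}
\sum_j\Big|\int f\phi_j\Big|^2\le\eps^2\Omega^{-n}\|f\|_{L^2}^2,
\qquad
\sum_j\big(|\phi_j(x)|^2+\Omega^{-2}|\nabla\phi_j(x)|^2\big)\le\eps^2 .
\end{equation}
Let $q=\sum_jg_j\phi_j$ with independent standard Gaussians $g_j$. With probability at least $1-\Omega^{-10}$,
\[
\|q\|_{L^\infty}\le C\eps\sqrt\ell,\qquad N(q)\le C\eps\sqrt\Omega\,\ell .
\]
\end{theorem}

The hypotheses say that $q$ has amplitude $\eps$ and decorrelates over a wavelength. They hold, for example, for suitably normalized bumps of width $1/\Omega$ on a grid of that spacing. If $\eps\sqrt\Omega\,\ell\le c$, then (\ref{eq:smallN}) gives, with high probability,
\[
\|\cF[m_0+q]-Fq\|_{(2)}\le C\,\eps\sqrt\Omega\,\ell^2\,\sigma(q).
\]
If in addition the $\phi_j$ lie in a $\gamma$-illuminated space and $\eps\le c\gamma^2\Omega^{-1/2}\ell^{-3}$, the iteration of Corollary \ref{cor:gn}, started from $q_0=0$, recovers $q$ exactly from its nonlinear data.

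\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $m_0=1$ and $\Sigma_{\mathrm s}=\Sigma_{\mathrm r}=\R^{n-1}$. There is a $c$-illuminated space $X$ of dimension $\asymp\Omega^n$, on which $\sigma(a)\asymp\sqrt\Omega\,\|a\|_{L^2}$, with the following properties.
\begin{enumerate}
\item[(a)] Every admissible $q\in X$ obeys $\|\cF[1+q]-Fq\|_{(2)}\ge c\,\sigma(q)-C$.
\item[(b)] There is a constant $C_1$ such that, whenever $C_1/\Omega\le\eps\le1/2$, some $q\in X$ obeys
\[
\|q\|_{L^\infty}\le\eps,\qquad\sigma(q)\asymp\eps\sqrt\Omega,\qquad\|\cF[1+q]-Fq\|_{(2)}\ge c\,\sigma(q).
\]
For $\eps=C_1/\Omega$ it obeys $\|\cF[1+q]-Fq\|_{(p)}\ge c\,\sigma(q)^{2/p}$ for all $1\le p\le2$.
\end{enumerate}
\end{theorem}

Recall that $\|Fq\|_{(2)}\le C\sigma(q)$. By (a), linearization fails for \emph{every} admissible $q\in X$ whose root mean square amplitude exceeds $C\Omega^{-1/2}$. The space $X$ has a basis obeying (\ref{eq:frame}) for which $\|q\|_{L^2}\asymp\eps$ with high probability, so the threshold for random media is sharp up to logarithms.

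Part (b) shows that Theorem \ref{thm:main} is sharp for each $p$, again up to logarithms. It also shows that the rule of thumb is false if it is read literally in the least-squares norm, since an oscillatory perturbation of amplitude $C_1/\Omega$ can already have relative error of order one. Some device that discounts a few strong reflections, such as the trace norm or clipping, is therefore necessary.

\section{Theory}\label{sec:theory}

Put $I=[\Omega/2,4\Omega]$ and $e(\lambda)=\Omega^2/(\lambda^2+\Omega^2)$. For $\lambda\ge0$ and $\Omega\le\omega\le2\Omega$ we have $|\lambda^2-\zeta^2|\asymp\la\lambda-\omega\ra(\lambda+\Omega)$. Hence
\begin{equation}\label{eq:w}
w_\omega(\lambda)\asymp\frac{\Omega}{\la\lambda-\omega\ra}\quad(\lambda\in I),
\qquad
w_\omega(\lambda)\asymp e(\lambda)\quad(\lambda\notin I).
\end{equation}
In particular $\|W\|\le C\Omega$. Let $U$ be the unitary function of $P$ defined by
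\[
G_0:=\zeta^2(P^2-\zeta^2)^{-1}=W^{1/2}UW^{1/2}.
\]

\subsection{Factorization of the data}

\begin{lemma}\label{lem:factor}
For each $\omega$ there are operators $A_{\mathrm r}$, $A_{\mathrm s}$ of norm at most $C$, independent of $q$, with the following property. Set $\Br=\Omega^{-1/2}A_{\mathrm r}W^{1/2}$ and $\Bs=\Omega^{-1/2}W^{1/2}A_{\mathrm s}$, so that $\|\Br\|,\|\Bs\|\le C$. For every admissible $q$ the inverse $Y=(U^*-K_q)^{-1}$ exists, and
\[
\cF[m_0+q]=\Br(Y-U)\Bs,\qquad Fq=\Br UK_qU\Bs,\qquad\|\Br Y\Bs\|\le C .
\]
\end{lemma}

\begin{proof}
Let $m=m_0+q$. For $u\in H^2$ the imaginary part of $\int\bar u\,(-\Delta-\zeta^2m)u$ is $-2\omega\int m|u|^2$, and the same holds with the opposite sign for the adjoint. This gives the existence of $R_m$ and the energy estimate
\begin{equation}\label{eq:energy}
\|R_m\|\le C/\Omega .
\end{equation}

Next we express restriction to the surface by a bounded operator. Let a hat denote the unitary Fourier transform in $x'$, and let $\kappa(\xi)=(\zeta^2-|\xi|^2)^{1/2}$ with $\im\kappa>0$. If $g\in L^2(D)$, then $u=R_{m_0}g$ is square integrable and solves $(\Delta+\zeta^2)u=0$ for $z<z_0$. So $\hat u(\xi,z)=e^{-i\kappa z}\hat u(\xi,0)$ there, and
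\[
u|_{z=0}=Au,\qquad\text{where}\quad
\widehat{Av}(\xi)=\frac1{z_0}\int_0^{z_0}e^{i\kappa(\xi)z}\,\hat v(\xi,z)\,dz,\qquad\|A\|\le z_0^{-1/2}.
\]
Thus the operator with kernel $R_{m_0}((r,0),y)$, $y\in D$, is $AR_{m_0}1_D$. The kernel of $R_{m_0}$ is symmetric, so the transposed statement holds on the source side. The resolvent identity gives
\begin{equation}\label{eq:T}
R_m-R_{m_0}=R_{m_0}\big(\zeta^2q+\zeta^4qR_mq\big)R_{m_0},
\end{equation}
and the middle factor acts within $L^2(D)$. Therefore
\begin{equation}\label{eq:AR}
\cF[m]=\Omega\,1_{\Sigma_{\mathrm r}}A\,(R_m-R_{m_0})\,A^T1_{\Sigma_{\mathrm s}} .
\end{equation}

Finally let $V=q/m_0$ and $G=\zeta^2(P^2-\zeta^2-\zeta^2V)^{-1}=\zeta^2m_0^{1/2}R_mm_0^{1/2}$. The operator
\[
1-VW^{1/2}\cdot UW^{1/2}=1-VG_0=(P^2-\zeta^2-\zeta^2V)(P^2-\zeta^2)^{-1}
\]
is invertible. Hence so is $1-UW^{1/2}\cdot VW^{1/2}=U(U^*-K_q)$. From $Y=U+UK_qY$ we see that $W^{1/2}YW^{1/2}$ solves $Z=G_0+G_0VZ$, whose only solution is $Z=G$. The formula for $\cF$ now follows from (\ref{eq:AR}) with
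\[
A_{\mathrm r}=\Omega^2\zeta^{-2}\,1_{\Sigma_{\mathrm r}}A\,m_0^{-1/2},\qquad A_{\mathrm s}=m_0^{-1/2}A^T1_{\Sigma_{\mathrm s}} .
\]
Differentiating at $q=0$ gives $F$. The operator $\Br Y\Bs=\Omega^{-1}A_{\mathrm r}GA_{\mathrm s}$ has norm at most $C$ by (\ref{eq:energy}).
\end{proof}

\subsection{Frequency averaging}

The next estimate is where the smoothness of $m_0$ and the oscillation of the perturbation are used.

\begin{proposition}\label{prop:avg}
For every perturbation $a$,
\[
\|K_a\|_{(2)}\le C\,\ell\,\sigma(a),\qquad\|\Omega^{-1}W^{1/2}K_aW^{1/2}\|_{(2)}\le C\sigma(a).
\]
\end{proposition}

Let $V=a/m_0$. Since $m_0$ is smooth, $\|V\|_{H^{-1/2}}\le C\|a\|_{H^{-1/2}}$. The operator $V(P^2+1)^{-1}$ is Hilbert--Schmidt, because $n\le3$. Left and right multiplication by functions of $P$ commute on the Hilbert--Schmidt class. So there is a locally finite positive measure $\nu$ on $[0,\infty)^2$ such that, for bounded $f$ and $g$,
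\[
\|f(P)Vg(P)\|_{S_2}^2=\iint|f(\lambda)|^2|g(\lambda')|^2\,d\nu(\lambda,\lambda') .
\]
The main point is that $\nu$ cannot concentrate near the diagonal.

\begin{lemma}\label{lem:window}
For $1\le\Lambda\le8\Omega$,
\begin{equation}\label{eq:window}
\nu\big\{(\lambda,\lambda')\in I^2:\ |\lambda-\lambda'|\le\Lambda\big\}\le C\,\Lambda\,\Omega^n\,\|V\|_{H^{-1/2}}^2 .
\end{equation}
Moreover $1_{I\cap[\mu,\mu+1]}(P)(x,x)\le C\Omega^{n-1}$ for $\mu\in I$ and $x\in D$.
\end{lemma}

The second statement is the standard local Weyl bound, recorded for later use. The proof needs wave propagation for short times only, which is why caustics play no role. We use the Hadamard parametrix \cite[\S\S17.4--17.5]{Hormander}, \cite[\S\S2.4, 3.1]{Sogge} in the following form. Let $D'$ be a closed ball with $D$ in its interior, let $\varrho(x,y)$ be the distance in the metric $m_0\,dx^2$, and let $\cD=\lambda^{-1}\pd_\lambda$.

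\begin{lemma}[Hadamard]\label{lem:had}
There is $t_0>0$ such that $\varrho^2$ is smooth on $\{\varrho<3t_0\}\subset D'\times D'$, and there are smooth functions $\alpha_j(x,y)$ supported in $\{\varrho\le2t_0\}$, with the following property. For every $M$ there is $j_M$ such that, as distributions on $(-t_0,t_0)\times D'\times D'$,
\[
\cos(tP)(x,y)=\sum_{j\le j_M}\alpha_j(x,y)\int_{\R^n}e^{i\varrho(x,y)\xi_1}\,\big(\cD^j\cos t\lambda\big)\big|_{\lambda=|\xi|}\,d\xi+E_M(t,x,y),\qquad E_M\in C^M .
\]
\end{lemma}

Up to constants, the integrals are the time derivatives of Hadamard's distributions, extended evenly in $t$. They and the left side vanish for $\varrho>|t|$, which allows the $\alpha_j$ to be cut off.

\begin{proof}[Proof of Lemma \ref{lem:window}]
\emph{Step 1: reduction to a kernel.} Choose a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $[-2,2]$ and $\hat\psi$ supported in $|t|\le t_0/4$. Choose $0\le\beta\in C_c^\infty((1/8,16))$ equal to $1$ on $[1/4,8]$. For $\Omega/8\le\mu\le16\Omega$ define
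\[
f_\mu(\lambda)=\beta\Big(\frac{|\lambda|}{\Omega}\Big)\,\psi\Big(\frac{|\lambda|-\mu}{\Lambda}\Big),
\qquad
\Gamma(x,y)=\int\beta\Big(\frac\mu\Omega\Big)\,f_\mu(P)(x,y)^2\,d\mu .
\]
The kernel of $f_\mu(P)$ is smooth, real and symmetric. If $\lambda,\lambda'\in I$ and $|\lambda-\lambda'|\le\Lambda$, then $\beta(\mu/\Omega)f_\mu(\lambda)f_\mu(\lambda')\ge1$ for all $\mu\in[\lambda,\lambda+\Lambda/2]$. So the left side of (\ref{eq:window}) is at most
\begin{equation}\label{eq:form}
\frac2\Lambda\int\beta\Big(\frac\mu\Omega\Big)\tr\big(Vf_\mu(P)Vf_\mu(P)\big)\,d\mu=\frac2\Lambda\iint\Gamma(x,y)V(x)V(y)\,dx\,dy .
\end{equation}
In Steps 2 and 3 we prove
\begin{equation}\label{eq:Gamma}
|\pd_x^\alpha\Gamma(x,y)|\le C\Lambda^2\Omega^n\,|x-y|^{1-n-|\alpha|},\qquad|\alpha|\le2,\quad x\ne y\text{ in }D'.
\end{equation}

\emph{Step 2: the remainder.} Take $M=12$ in Lemma \ref{lem:had}. For an even Schwartz function $f$ let
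\[
\mathcal R(f)=f(P)(x,y)-\sum_{j\le j_M}\alpha_j(x,y)\int e^{i\varrho(x,y)\xi_1}(\cD^jf)(|\xi|)\,d\xi .
\]
The map $\mathcal R$ is continuous into $C^2(D'\times D')$. For the first term this is elliptic regularity. For the others, $\cD$ preserves even Schwartz functions, and the integrals are smooth functions of $\varrho^2$. If $\hat f$ is supported in $(-t_0,t_0)$, then $\mathcal R(f)=(2\pi)^{-1}\int\hat f\,E_M\,dt$.

Let $\vartheta\in C_c^\infty((-t_0,t_0))$ be even and equal to $1$ for $|t|\le t_0/2$. The Fourier transform of $\beta(\lambda/\Omega)\psi((\lambda-\mu)/\Lambda)$ is the convolution of $\Omega\hat\beta(\Omega t)$ with a function supported in $|t|\le t_0/4$ whose $L^1$ norm is at most $C$. So every Schwartz seminorm of $(1-\vartheta)\hat f_\mu$ is $O(\Omega^{-10})$, and this part contributes $O(\Omega^{-10})$ to $\mathcal R(f_\mu)$. The same description shows that $\tilde f=\lambda^{-10}f_\mu$ has a Fourier transform of $L^1$ norm at most $C\Omega^{-10}$. Since
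\[
\int\vartheta\hat f_\mu\,E_M\,dt=\int\hat{\tilde f}\;(-\pd_t^2)^5(\vartheta E_M)\,dt,
\]
we conclude that $\|\mathcal R(f_\mu)\|_{C^2}\le C\Omega^{-10}$. In other words, in $C^2(D'\times D')$,
\begin{equation}\label{eq:param}
f_\mu(P)(x,y)=\sum_j\alpha_j(x,y)\,I_j(\mu,\varrho(x,y))+O(\Omega^{-10}),\qquad
I_j(\mu,\varrho)=\int e^{i\varrho\xi_1}(\cD^jf_\mu)(|\xi|)\,d\xi .
\end{equation}
For $\lambda>0$ the function $\cD^jf_\mu$ is a finite sum, with bounded coefficients, of terms
\begin{equation}\label{eq:terms}
\tilde\beta(\lambda/\Omega)\,\tilde\psi\big((\lambda-\mu)/\Lambda\big),
\end{equation}
where $\tilde\beta\in C_c^\infty((1/8,16))$ and the Schwartz function $\tilde\psi$ are fixed. In particular the main terms of (\ref{eq:param}) are $O(\Omega^{n+2})$ in $C^2$. The remainder therefore contributes $O(1)$ to $\Gamma$ in $C^2$, which is acceptable in (\ref{eq:Gamma}). For $\Lambda=1$ and $x=y$, (\ref{eq:param}) and (\ref{eq:terms}) give $f_\mu(P)(x,x)\le C\Omega^{n-1}$. This proves the second statement of the lemma, since $f_\mu\ge1_{I\cap[\mu,\mu+1]}$.

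\bigskip

\emph{Step 3: the main terms.} The Fourier transform of the unit sphere, at distance $t>0$ from the origin, can be written as $\sum_\pm e^{\pm it}b_\pm(t)$ with $|(t\pd_t)^kb_\pm(t)|\le C_kt^{-(n-1)/2}$. Use polar coordinates in $I_j$ and substitute $|\xi|=\mu+\Lambda s$. By (\ref{eq:terms}), $I_j$ is a finite sum of terms
\[
\Lambda\,e^{\pm i\mu\varrho}\,v(\mu,\varrho),\qquad
v(\mu,\varrho)=\int e^{\pm i\Lambda s\varrho}\,\tilde\psi(s)\,h(\mu+\Lambda s,\varrho)\,ds,
\]
where $h(\lambda,\varrho)$ is a bounded multiple of $\tilde\beta(\lambda/\Omega)\lambda^{n-1}b_\pm(\lambda\varrho)$. All derivatives $(\Omega\pd_\lambda)^k(\varrho\pd_\varrho)^lh$ are $O((\Omega/\varrho)^{(n-1)/2})$. On $e^{\pm i\Lambda s\varrho}$ the operator $\varrho\pd_\varrho$ acts as $s\pd_s$, which we integrate by parts. When $\pd_s$ falls on $h$ it acts as $\Lambda\pd_\lambda$, and $\Lambda\le8\Omega$. Hence
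\[
|(\Omega\pd_\mu)^k(\varrho\pd_\varrho)^lv(\mu,\varrho)|\le C_{kl}\,(\Omega/\varrho)^{(n-1)/2}\qquad(\varrho>0).
\]
The main part of $\Gamma$ is thus a finite sum of terms $\alpha_j\alpha_{j'}\,g(\varrho(x,y))$, with
\[
g(\varrho)=\Lambda^2\int\beta(\mu/\Omega)\,e^{ib\mu\varrho}\,v(\mu,\varrho)\,v'(\mu,\varrho)\,d\mu,\qquad b\in\{0,\pm2\},
\]
where $v$ and $v'$ both obey the last estimate. On $e^{ib\mu\varrho}$ the operator $\varrho\pd_\varrho$ acts as $\mu\pd_\mu$, which we again integrate by parts. This is the step at which averaging over frequency removes the oscillation of the kernel. We obtain
\[
|(\varrho\pd_\varrho)^lg(\varrho)|\le C_l\,\Lambda^2\Omega^n\varrho^{1-n}.
\]
On the support of the $\alpha_j$ we have $\varrho\asymp|x-y|$ and $|\pd_x^\alpha\varrho|\le C\varrho^{1-|\alpha|}$ for $|\alpha|\le2$. This proves (\ref{eq:Gamma}).

\bigskip

\emph{Step 4: the kernel has order $-1$.} Multiply $\Gamma$ by $\chi(x)\chi(y)$, where $\chi\in C_c^\infty(D')$ equals $1$ on $D$. This preserves (\ref{eq:form}), (\ref{eq:Gamma}) and the symmetry of $\Gamma$. Write $\Gamma=\Lambda^2\Omega^n\sum_{j\ge-C}\Gamma_j$, using a smooth partition of unity into the regions $|x-y|\asymp2^{-j}$. By Schur's test, the corresponding operators on $L^2$ obey
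\[
\|\Gamma_j\|\le C2^{-j},\qquad\|(1-\Delta)\Gamma_j\|\le C2^j .
\]
For $k\ge0$ let $\Pi_k$ be the Fourier projection onto $2^k\le\la\xi\ra<2^{k+1}$. Then
\[
\|\Pi_k\Gamma\|\le C\Lambda^2\Omega^n\sum_j\min(2^{-j},2^{j-2k})\le C\Lambda^2\Omega^n2^{-k}.
\]
By symmetry, $\|\Pi_k\Gamma\Pi_l\|\le C\Lambda^2\Omega^n\,2^{-|k-l|/2}\,2^{-k/2}2^{-l/2}$. Summing over $k$ and $l$ gives
\[
\iint\Gamma(x,y)V(x)V(y)\,dx\,dy\le C\Lambda^2\Omega^n\|V\|_{H^{-1/2}}^2,
\]
and (\ref{eq:window}) follows from (\ref{eq:form}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Put $\Phi_k(\lambda,\lambda')=\int_\Omega^{2\Omega}(w_\omega(\lambda)w_\omega(\lambda'))^k\,d\omega$. We must show that
\begin{equation}\label{eq:goal}
\iint\Phi_1\,d\nu\le C\,\Omega^n\ell^2\sigma(a)^2,\qquad\iint\Phi_2\,d\nu\le C\,\Omega^{n+2}\sigma(a)^2 .
\end{equation}
For each $\omega$, one of $|\lambda-\omega|$ and $|\lambda'-\omega|$ is at least $|\lambda-\lambda'|/2$. On $I^2$, (\ref{eq:w}) therefore gives
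\[
\Phi_1\le C\,\Omega^2\ell\,\la\lambda-\lambda'\ra^{-1},\qquad\Phi_2\le C\,\Omega^4\la\lambda-\lambda'\ra^{-2}.
\]
Split $I^2$ into $O(\ell)$ dyadic regions $\la\lambda-\lambda'\ra\asymp\Lambda$. By Lemma \ref{lem:window}, each region contributes at most $C\Omega^n\ell\,\sigma(a)^2$ to the first integral and $C\Lambda^{-1}\Omega^{n+2}\sigma(a)^2$ to the second. These contributions sum to the bounds in (\ref{eq:goal}).

For every $\lambda\ge0$ we have $\int w_\omega(\lambda)\,d\omega\le C\Omega\ell\,e(\lambda)$. Outside $I^2$ one of the two weights is comparable to $e\le1$, so
\[
\Phi_1\le C\,\Omega\,\ell\,e(\lambda)e(\lambda'),\qquad\Phi_2\le C\,\Omega\,\Phi_1 .
\]
It remains to prove that $\iint e(\lambda)e(\lambda')\,d\nu\le C\Omega^{n-1}\sigma(a)^2$. This integral equals $\Omega^4\tr(aSaS)$ with $S=(-\Delta+\Omega^2m_0)^{-1}$. The trace is monotone in each positive factor $S$, and $S\le C(-\Delta+\Omega^2)^{-1}$. So the integral is at most
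\[
C\Omega^4\int|\hat a(k)|^2\int\frac{d\xi}{(|\xi|^2+\Omega^2)(|\xi+k|^2+\Omega^2)}\,dk
\le C\Omega^{n+1}\int\frac{|\hat a(k)|^2}{|k|+\Omega}\,dk\le C\Omega^{n-1}\sigma(a)^2 .
\]
Here $\hat a$ is the full Fourier transform, and we rescaled the elementary bound $\int\la\xi\ra^{-2}\la\xi+k\ra^{-2}d\xi\le C\la k\ra^{-1}$, valid for $n=2,3$.
\end{proof}

\subsection{The linearization error}

Since $w_\omega\le C\Omega\,e$, the last computation also shows that $K_q(\omega)$ is Hilbert--Schmidt, uniformly in $\omega$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $U$ commutes with $W$, Lemma \ref{lem:factor} gives
\[
Fq=A_{\mathrm r}U\,\big(\Omega^{-1}W^{1/2}K_qW^{1/2}\big)\,UA_{\mathrm s}.
\]
So $\|Fq\|_{(2)}\le C\sigma(q)$ by Proposition \ref{prop:avg}.

Fix $\omega$, and let $s_j$ be the singular values of the self-adjoint operator $K=K_q(\omega)$. Split $K=K'+K''$ spectrally, where $K'$ carries the $s_j\le1/2$ and $K''$ the others. Let $b$ be the rank of $K''$. The inverse $Y'=(U^*-K')^{-1}$ exists, has norm at most $2$, and satisfies
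\[
Y'=U+UK'U+UK'Y'K'U,\qquad Y-Y'=YK''Y' .
\]
By Lemma \ref{lem:factor},
\[
\cF[m_0+q]-Fq=\Br(Y-Y')\Bs-\Br UK''U\Bs+\Br UK'Y'K'U\Bs .
\]
The first term has rank at most $b$. We have no uniform bound on $Y$ itself, but both $\Br Y\Bs$ and $\Br Y'\Bs$ have norm at most $C$, and hence so does their difference. The second term has $S_p$ norm at most $C\|K''\|_{S_p}$. The third has $S_p$ norm at most $C\|K'\|_{S_{2p}}^2$, by H\"older's inequality. For $1\le p\le2$ it follows that
\[
\|\cF[m_0+q]-Fq\|_{S_p}^p\le C\Big(b+\sum_{s_j>1/2}s_j^{\,p}+\sum_{s_j\le1/2}s_j^{\,2p}\Big)\le C\sum_js_j^2=C\|K\|_{S_2}^2 .
\]
Integrate over $\omega$ and apply Proposition \ref{prop:avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hess}]
Let $m=m_0+q$. Now $\|Y\|\le2$ and $\|Y-U\|=\|UK_qY\|\le2N(q)$. Together with
\[
\cF[m]-Fq=\Br UK_qYK_qU\Bs
\]
and Proposition \ref{prop:avg}, this gives (\ref{eq:smallN}). The Neumann series for $Y-U$ converges in $S_2$, uniformly in $\omega$, and may be differentiated:
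\[
\cF'[m]a=\Br YK_aY\Bs,\qquad\cF''[m](a,a)=2\,\Br YK_aYK_aY\Bs .
\]
Consequently
\[
\|\cF'[m]a-Fa\|_{(2)}\le CN(q)\|K_a\|_{(2)},\qquad\|\cF''[m](a,a)\|_{(1)}\le C\|K_a\|_{(2)}^2 ,
\]
and both $\cF'[m]a$ and $Fa$ have least-squares norm at most $C\|K_a\|_{(2)}$. In the identity
\[
J''[m](a,a)-\|Fa\|_{(2)}^2=\Big(\|\cF'[m]a\|_{(2)}^2-\|Fa\|_{(2)}^2\Big)-\big\la\cF''[m](a,a),\,d-\cF[m]\big\ra,
\]
the first term has modulus at most $CN(q)\|K_a\|_{(2)}^2$. By H\"older's inequality and (\ref{eq:smallN}), the second has modulus at most $C(\|d\|_{(\infty)}+N(q))\|K_a\|_{(2)}^2$. Proposition \ref{prop:avg} completes the proof.
\end{proof}

\subsection{Random perturbations}

We use the noncommutative Khintchine inequality of Lust-Piquard \cite{LP}, with a constant that follows from \cite{Buchholz}. The inequality for matrices extends to Hilbert--Schmidt operators by truncation.

\begin{lemma}\label{lem:nck}
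For finitely many self-adjoint Hilbert--Schmidt operators $T_j$, independent standard Gaussians $g_j$, and every integer $k\ge1$,
\[
\E\tr\Big(\sum_jg_jT_j\Big)^{2k}\le(2k)^k\,\tr\Big(\sum_jT_j^2\Big)^k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $k=\lceil\ell\rceil$. By Markov's inequality, if $Z\ge0$ and $\E Z^{2k}\le\Omega^nB^{2k}$, then $Z\le e^8B$ with probability at least $1-\Omega^{-13}$.

The embedding $W^{1,4}\subset L^\infty$ on cubes of side $1/\Omega$ gives
\[
\|q\|_{L^\infty}\le C\Omega^{n/2k}\big(\|q\|_{L^{2k}}+\Omega^{-1}\|\nabla q\|_{L^{2k}}\big).
\]
By the second condition in (\ref{eq:frame}), $\E\|q\|_{L^\infty}^{2k}\le\Omega^n(Ck\eps^2)^k$. This yields the bound on $\|q\|_{L^\infty}$.

Fix $\omega$ and write $W^{1/2}=W_1^{1/2}+W_2^{1/2}$, where $W_1=W1_I(P)$. By (\ref{eq:w}), $\|W_2\|\le C$. Hence
\begin{equation}\label{eq:blocks}
\|K_q(\omega)\|\le\Big\|\sum_jg_jT_j\Big\|+C\sqrt\Omega\,\|q\|_{L^\infty},\qquad T_j=W_1^{1/2}\frac{\phi_j}{m_0}W_1^{1/2}.
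\end{equation}
Summing the second statement of Lemma \ref{lem:window} over unit intervals, with the weights (\ref{eq:w}), gives $W_1(x,x)\le C\Omega^n\ell$ on $D$. The first condition in (\ref{eq:frame}) implies $\sum_j\|M\phi_j\|^2\le\eps^2\Omega^{-n}\|M\|_{S_2}^2$ for every Hilbert--Schmidt operator $M$. Given $f\in L^2$, let $u=W_1^{1/2}f$ and $M\phi=W_1^{1/2}(1_Du\,\phi/m_0)$. Then
\[
\sum_j\|T_jf\|^2\le\eps^2\Omega^{-n}\int_DW_1(x,x)\,\frac{|u(x)|^2}{m_0(x)^2}\,dx\le C\eps^2\ell\,\|1_Du\|^2 .
\]
That is, $\sum_jT_j^2\le C\eps^2\ell\,W_1^{1/2}1_DW_1^{1/2}$. The right side has norm at most $C\eps^2\Omega\ell$, and trace at most $C\eps^2\Omega^n\ell^2\le\Omega^n\cdot C\eps^2\Omega\ell$. Lemma \ref{lem:nck} now gives
\[
\E\Big\|\sum_jg_jT_j\Big\|^{2k}\le\Omega^n\,(Ck\,\eps^2\Omega\,\ell)^k .
\]
So the first term in (\ref{eq:blocks}) is at most $C\eps\sqrt\Omega\,\ell$ with probability at least $1-\Omega^{-13}$. Take a union bound over $\omega=\Omega,\Omega+1,\dots$ in the band. If $|\omega-\omega'|\le1$ then $w_{\omega'}\le Cw_\omega$, whence $\|K_q(\omega')\|\le C\|K_q(\omega)\|$. This covers the remaining frequencies.
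\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $b_a(\xi,\eta,\omega)$ and $t_q(\xi,\eta,\omega)$ be the unitary Fourier transforms in $(r,s)$ of the kernels of $Fa$ and of $\cF[1+q]$. If $g$ is supported in $D$, the surface values of $R_1g$ have Fourier transform $\int e_\xi\,g\,dx$, where
\[
e_\xi(x)=(2\pi)^{-(n-1)/2}\,\frac{i}{2\kappa(\xi)}\,e^{-i\xi\cdot x'+i\kappa(\xi)z}.
\]
In particular $b_a=\Omega\zeta^2\int a\,e_\xi e_\eta\,dx$.

\bigskip

\emph{Step 1: the exact data saturate.} For a source density $f$ let $u=(R_{1+q}-R_1)A^Tf$. By (\ref{eq:energy}), $\|u\|_{L^2}\le C\|f\|_{L^2}/\Omega$. By (\ref{eq:T}), $g=(-\Delta-\zeta^2)u$ is supported in $D$. Let $\varphi\in C_c^\infty$ equal $1$ near $D$. By (\ref{eq:AR}), the Fourier transform of $\cF[1+q]f$ at $\xi$ is
\[
\Omega\int\varphi\,e_\xi\,g\,dx=-\Omega\int u\,\big(2\nabla\varphi\cdot\nabla e_\xi+e_\xi\Delta\varphi\big)\,dx,
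\]
because $(\Delta+\zeta^2)e_\xi=0$. For $|\xi|\le\Omega/5$ the expression in parentheses is bounded by $C$. Since $f$ is arbitrary,
\begin{equation}\label{eq:row}
\|t_q(\xi,\cdot,\omega)\|_{L^2}\le C\qquad(|\xi|\le\Omega/5).
\end{equation}

\emph{Step 2: the illuminated space.} Let $0<\theta\le1/10$ be a small constant depending only on $D$, and put $\kappa_0(\xi)=(\omega^2-|\xi|^2)^{1/2}$. For $|\xi|\le2\theta\Omega$ we have $\kappa=\kappa_0+i+O(\theta^2+\Omega^{-1})$. So for $|\xi|,|\eta|\le2\theta\Omega$,
\begin{equation}\label{eq:born}
|b_a(\xi,\eta,\omega)|\asymp\Omega\,\Big|\int\tilde a(x)\,e^{-ik\cdot x}\,e^{\upsilon z}\,dx\Big|,
\qquad k=\big(\xi+\eta,\,-\kappa_0(\xi)-\kappa_0(\eta)\big),
\end{equation}
where $\tilde a=e^{-2z}a$ and $\upsilon=\upsilon(\xi,\eta,\omega)=O(\theta^2+\Omega^{-1})$. Define
\[
Q=\{|k'|\le\theta\Omega,\ 2\Omega\le-k_n\le\tfrac72\Omega\},\qquad
Q'=\{|k'|\le\tfrac12\theta\Omega,\ \tfrac52\Omega\le-k_n\le3\Omega\}.
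\]
Fix a smooth function $0\le\chi\le1$ supported in $D$ and equal to $1$ on a coordinate cube, of side $2\pi/h$ say. Let $X$ consist of the functions
\[
a(x)=\chi(x)\,\re\sum_{k\in h\Z^n\cap Q'}c_k\,e^{ik\cdot x},\qquad c_k\in\mathbb C .
\]
By periodicity, $\|a\|_{L^2}\asymp\|(c_k)\|_{\ell^2}$, and $\dim X\asymp\Omega^n$. It follows that the functions $c\,\eps\,\Omega^{-n/2}\chi\cos(k\cdot x)$ and $c\,\eps\,\Omega^{-n/2}\chi\sin(k\cdot x)$ form a basis obeying (\ref{eq:frame}).

Outside $Q\cup(-Q)$, the Fourier transforms of $a$ and $\tilde a$ have $L^2$ norm $O(\Omega^{-1})\|a\|_{L^2}$, since $\chi$ is smooth. Hence $\sigma(a)\asymp\sqrt\Omega\|a\|_{L^2}$. Since $\tilde a$ is real, we also get $\|\hat{\tilde a}\|_{L^2(Q)}\ge\frac12\|\hat{\tilde a}\|_{L^2}$.

Fix $|\eta|\le\theta\Omega$. Every $k\in Q$ arises in (\ref{eq:born}) from exactly one pair $(\xi,\omega)$ with $|\xi|\le2\theta\Omega$ and $\Omega\le\omega\le2\Omega$, and the Jacobian of $(\xi,\omega)\mapsto k$ has modulus between $2$ and $3$. Expand $e^{\upsilon z}$ in powers of $\upsilon z$. The leading term of the integral in (\ref{eq:born}) is $\hat{\tilde a}(k)$. By Plancherel's theorem, the others together have $L^2(Q)$ norm at most
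\[
\big(e^{C(\theta^2+\Omega^{-1})}-1\big)\|\hat{\tilde a}\|_{L^2}\le\tfrac14\|\hat{\tilde a}\|_{L^2},
\]
provided $\theta$ is small. Integrating over $\eta$ we find
\begin{equation}\label{eq:lower}
\Omega^{-n}\iiint_{|\xi|\le\Omega/5}|b_a|^2\,d\xi\,d\eta\,d\omega\ge c\,\Omega\,\|a\|_{L^2}^2\ge c\,\sigma(a)^2 .
\end{equation}
So $X$ is $c$-illuminated. By (\ref{eq:row}), the same integral with $t_q$ in place of $b_a$ is at most $C$. Part (a) follows from (\ref{eq:lower}) and the triangle inequality.

\bigskip

\emph{Step 3: periodic layering.} Choose $(0,-k_*)\in h\Z^n\cap Q'$ and let $q=\eps\chi(x)\cos(k_*z)$. Then $q\in X$ and $\sigma(q)\asymp\eps\sqrt\Omega$. The resonant set
\[
\mathcal S=\{(\xi,\omega):\ |\xi|\le\theta\Omega,\ \ \Omega\le\omega\le2\Omega,\ \ |2\kappa_0(\xi)-k_*|\le\theta\}
\]
has measure at least $c\,\Omega^{n-1}$. If $(\xi,\omega)\in\mathcal S$ and $|\xi+\eta|\le\theta$, then $|k-(0,-k_*)|\le3\theta$. The integral in (\ref{eq:born}), with $a=q$, then equals
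\[
\frac\eps2\int\chi\,e^{-2z}\,dx+O\big(\eps\theta+\eps\Omega^{-1}\big).
\]
For small $\theta$ this gives $\|b_q(\xi,\cdot,\omega)\|_{L^2}\ge c\,\eps\Omega$ on $\mathcal S$. Comparing with (\ref{eq:row}), we find for $\eps\Omega\ge C_1$ that
\[
\|\cF[1+q]-Fq\|_{(2)}^2\ge\Omega^{-n}\,|\mathcal S|\,(c\,\eps\Omega-C)^2\ge c\,\eps^2\Omega\ge c\,\sigma(q)^2 .
\]
If $\eps=C_1/\Omega$, then $N(q)\le C$, so $\|\cF[1+q]-Fq\|_{(\infty)}\le C$ by Lemma \ref{lem:factor}. The inequality $\|\cdot\|_{(2)}^2\le\|\cdot\|_{(\infty)}^{2-p}\|\cdot\|_{(p)}^p$ completes the proof of (b).
\end{proof}

\section{Conclusion}

Around a smooth background, the nonlinearity of band-limited seismic data is controlled by $\Omega\|q\|_{H^{-1/2}}$. When this number is small, multiple scattering can be strong only on a small fraction of the modes and frequencies, whatever the structure of $q$. The same estimate shows that the normal operator approximates the true Hessian on illuminated models whenever the residual has no large singular value. A preconditioner for $F^*F$, such as the one of \cite{Probing}, is then a preconditioner for the nonlinear problem.

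Some questions remain. We have not determined the correct powers of $\log\Omega$. The deterministic results use a continuum of sources, and they do not cover a survey with only a few shots. The iteration of Corollary \ref{cor:gn} enforces a convex constraint, and we do not know whether that constraint can be dropped for random media. It would also be useful to extend the estimates to variable density and to elastic waves.

\end{document}
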